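# Optimal Quadratic KL Bounds for Nyström Approximation of Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the KL-divergence from a Nyström approximation of a Gaussian process posterior to the exact posterior. Ishikawa bounded its in-sample value by the squared spectral norm error of the kernel matrix. That bound has an unspecified cubic remainder, and its coefficient involves the inverse posterior covariance. We remove the remainder. We then show that keeping the cross-covariances exact replaces the inverse covariance by the covariance itself, for training and test points jointly.

Our main result goes further. Given inducing points with trace error $t$, another $\mathcal O(mk)$ kernel evaluations give a divergence of order $d(d+\|y\|^2)\,t^2/(mk^2)$, provided $k\gtrsim t\log m$. Here $m$ is the sample size, $d$ is the effective dimension and the noise variance is one. Both the covariance term and the mean term are optimal up to absolute constants. Under polynomial eigenvalue decay, the method can use polynomially fewer inducing points than any sparse variational approximation of the same accuracy.

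**Keywords:** Nyström approximation, Gaussian process regression, determinantal point process, randomly pivoted Cholesky

## 1. Introduction

On discrete domains such as sequences and molecules, a kernel is often available only through its values. Exact Gaussian process regression on $m$ observations needs about $m^2$ of them. It is therefore natural to ask how well the posterior, and in particular its uncertainty, can be recovered from a small part of the kernel matrix.

Two classical approximations use a few columns of that matrix. The sparse variational method (Titsias (2009)) replaces the training kernel matrix and the cross-covariances by low-rank matrices. The method of Williams and Seeger (2001) replaces only the matrix that is inverted, and it can produce negative variances.

The first approximation is well understood. Burt et al. (2019, 2020) gave upper and lower bounds on its KL-divergence, using determinantal point processes (DPPs) and ridge leverage scores to select the columns. Xun (2026) recently characterized this divergence within a factor of two. The DPP-Nyström posterior studied by Ishikawa is the same distribution. Ishikawa's bound is quadratic in the kernel error, whereas the upper bounds of Burt et al. are linear. However, the quadratic bound is never small when there are fewer inducing points than observations.

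For approximations of the second kind, Musco and Musco (2017) bound the Euclidean error of the regression weights. Fernández et al. (2019) show that their number of kernel evaluations is nearly optimal for that task. Posteriors built on other approximate inverses are studied by Wenger et al. (2022) and Kassi et al. (2026). These works do not determine the KL accuracy attainable from a given number of kernel evaluations.

In this work, we prove quadratic KL bounds that remain useful at low rank, and we show that the strongest of them is optimal. This includes the case $y=0$, where the whole divergence comes from the covariance. Apart from the removal of the remainder, these improvements require a change of the approximate posterior, and we show that such a change is necessary.

Section 2 collects notation and known results on inducing point selection. Section 3 defines the methods and section 4 states the bounds. Section 5 applies them to two classes of kernel matrices. All proofs are in Appendix A.

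## 2. Background and Notation

Let $K\in\mathbb R^{n\times n}$ be a positive semidefinite kernel matrix whose first $m\ge2$ indices are the training points. Put $A=K_{1:m,1:m}$ and $K_*=K_{1:n,1:m}$. The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_m$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $I$ for the identity and $\preceq$ for the semidefinite order. Let $\psi(x)=x-\ln(1+x)$ for $x>-1$, and $\psi(x)=\infty$ otherwise.

### 2.1 Nyström approximation

An inducing set $S\subseteq[n]$ gives $\tilde K=K_{\cdot,S}K_{S,S}^{+}K_{S,\cdot}$. We define $\tilde A$ and $\tilde K_*$ as the corresponding blocks. The residual $R=A-\tilde A$ satisfies $0\preceq R\preceq A$ and $\|R\|\le\|K-\tilde K\|$. It decreases in the semidefinite order when $S$ grows.

### 2.2 Determinantal Point Process

The $k$-DPP on the training points draws a set $S$ of size $k\le\operatorname{rank}A$ with probability proportional to $\det A_{S,S}$.

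**Lemma 1.** (Belabbas and Wolfe (2009) for $r=k$; Guruswami and Sinop (2012)) For the $k$-DPP and $0\le r\le k$,
$$\mathbb E\operatorname{tr}R\le\frac{k+1}{k+1-r}\sum_{i>r}\lambda_i .$$

### 2.3 Random Pivoting

A *random pivot* adds $i\in[m]$ to $S$ with probability $R_{ii}/\operatorname{tr}R$. It changes the residual to $R-R_{\cdot,i}R_{i,\cdot}/R_{ii}$, and it does nothing if $R=0$. This is one step of randomly pivoted Cholesky (Chen et al. (2025)). Once the diagonal is known, a step reads one column of $A$. We use the following two results only in section 5.

**Lemma 2.** Start from $S=\emptyset$ and make $k$ random pivots.

(a) (Epperly (2026), Theorem 1.4) Let $\mu>0$, $\delta\in(0,1)$ and $d_\mu=\operatorname{tr}A(A+\mu I)^{-1}$. If $k\ge30d_\mu\ln(16d_\mu/\delta)$, then $\|R\|\le\mu$ with probability at least $1-\delta$.

(b) (Divan and Gilles (2026), Corollary 3.3) If $\lambda_i\le Ci^{-\beta}$ for all $i$, with $\beta>1$, then $\mathbb E\operatorname{tr}R\le C\big(\frac{\pi e}{\beta\sin(\pi/\beta)}\big)^\beta(k+1)^{1-\beta}$.

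### 2.4 Gaussian Process Regression

The model is $f\sim N(0,K)$ and $y\mid f\sim N(f_{1:m},\tau^2I)$. With $\alpha=(A+\tau^2I)^{-1}y$, the posterior is
$$p=N\big(K_*\alpha,\;K-K_*(A+\tau^2I)^{-1}K_*^T\big).$$
Its in-sample covariance and the effective dimension are
$$\Sigma=\tau^2A(A+\tau^2I)^{-1},\qquad d=\operatorname{tr}\Sigma/\tau^2 .$$
With $W=(\tilde A+\tau^2I)^{-1}$, the posterior of Titsias and of Ishikawa is
$$\tilde q=N\big(\tilde K_*Wy,\;K-\tilde K_*W\tilde K_*^T\big).$$
Its in-sample covariance is $\tilde\Sigma=A-\tilde AW\tilde A$. We write $KL_{\rm in}$ for the divergence between the marginals on $f_{1:m}$, and $KL$ for the divergence on all $n$ points.

## 3. Proposed Method

For $a\in\mathbb R^m$ and $V\in\mathbb R^{m\times m}$, put $V^s=(V+V^T)/2$ and
$$q_{a,V}=N\big(K_*a,\;K-K_*V^sK_*^T\big),\qquad q_V=q_{Vy,V}.\tag{1}$$
This is the parametrization of Csató and Opper (2002). It includes $p$, the Williams–Seeger posterior $q_W$, and $\tilde q$ when $S\subseteq[m]$. If the covariance in (1) is not positive semidefinite, we count the divergence as infinite.

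Our first method inflates the noise in the Williams–Seeger posterior. For a number $\varepsilon\ge\|R\|$, it uses
$$W_\varepsilon=(\tilde A+(\tau^2+\varepsilon)I)^{-1}.$$

Our second method starts from any inducing set, such as a $k$-DPP sample. It adds a random number of pivots and then corrects $W$ with sampled entries of the residual.

**Algorithm 1** (Corrected Nyström posterior)

*Input:* an integer $k$, and $S_0\subseteq[m]$ with residual $R_0$ and $t=\operatorname{tr}R_0>0$.

1. Draw $J$ uniformly from $\{k,\dots,2k-1\}$ and add $J$ random pivots to $S_0$. Let $R$, $W$ and $\tilde\Sigma$ refer to the resulting set.
2. Put $\pi_i=\frac1{2m}+\frac{\tilde\Sigma_{ii}}{2\operatorname{tr}\tilde\Sigma}$ and $\rho_j=(R_0)_{jj}/t$.
3. Put $L=1+\lceil\log_4m\rceil$, $N_1=mk$ and $N_2=\dots=N_L=\lceil5mt/\tau^2\rceil$.
4. Independently for $l=1,\dots,L$, draw $N_l$ independent pairs $(i,j)$ with probabilities $\pi_i\rho_j$. Let $\hat R_l$ be the average of the matrices $\frac{R_{ij}}{\pi_i\rho_j}e_ie_j^T$.
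5. Put $V_0=W$ and $V_l=-W\hat R_lV_{l-1}$.

*Output:* $V=V_0+\dots+V_L$, stored in factored form.

If $t=0$, the Nyström approximation of $A$ is already exact. Step 4 is entrywise sparsification, as in Achlioptas and McSherry (2007). Step 5 is a Neumann series with independent random factors, an idea of von Neumann and Ulam (see Forsythe and Leibler (1950)). The output does not depend on $y$.

Under the hypothesis of Theorem 5 below, and with $|S_0|=\mathcal O(k)$, the construction takes $\mathcal O(mk^2)$ arithmetic operations. A product with $V$ takes $\mathcal O(mk\log m)$. Both methods need $m$ kernel evaluations per prediction point, compared with $|S|$ for $\tilde q$. Thus $\mathcal O(k)$ predictions use no more evaluations than training, up to a constant.

## 4. Theoretical Analysis

We begin with the known bounds for $\tilde q$.

**Theorem 1.** (Burt et al. (2020)) For $S\subseteq[m]$ and every $y$,
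$$\frac12\sum_{i>|S|}\psi(\lambda_i/\tau^2)\le KL[\tilde q\|p]\le\frac1{2\tau^2}\Big(\operatorname{tr}R+\frac{\|R\|\,\|y\|^2}{\|R\|+\tau^2}\Big).$$
If $y$ is drawn from the model independently of $S$, then $\operatorname{tr}R/(2\tau^2)\le\mathbb E_yKL[\tilde q\|p]\le\operatorname{tr}R/\tau^2$. The first lower bound also holds for the divergence between processes with any $|S|$ linear inducing variables.

**Theorem 2.** (Ishikawa, Theorem 2) For invertible $A$,
$$KL_{\rm in}[\tilde q\|p]\le\Big(\frac92\operatorname{tr}\Sigma^{-2}+\frac{2\|y\|^2}{\tau^4}\|\Sigma^{-1}\|\Big)\|K-\tilde K\|^2+\mathcal O(\|K-\tilde K\|^3).$$

Our first result removes the remainder and lowers both constants.

**Theorem 3.** For invertible $A$, every $S\subseteq[n]$ and every $y$,
$$KL_{\rm in}[\tilde q\|p]\le\Big(\operatorname{tr}\Sigma^{-2}+\frac{\|y\|^2}{2\tau^4}\|\Sigma^{-1}\|\Big)\|R\|^2 .$$

If $|S|<m$, then $\tilde A$ is singular, so $\|R\|\ge\lambda_m\ge\|\Sigma^{-1}\|^{-1}$. The quadratic terms in Theorems 2 and 3 are then at least one.

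For $\tilde q$, the coefficient cannot be kept bounded. Take $A=\varepsilon I$, $S\subseteq[m-1]$ and $y=\tau e_m$. Then $\|R\|=\varepsilon$, and the error in the mean alone contributes $\varepsilon/(2\varepsilon+2\tau^2)$ to the divergence. This is of first order in $\varepsilon$.

Exact cross-covariances remove this obstruction.

**Theorem 4.** For every $K$, $S\subseteq[n]$, $y$ and $\varepsilon\ge\|R\|$,
$$KL[q_{W_\varepsilon}\|p]\le\Big(\frac14\operatorname{tr}\Sigma^2+\frac12\|y\|^2\|\Sigma\|\Big)\frac{\varepsilon^2}{\tau^8}\le\Big(\frac d4+\frac{\|y\|^2}{2\tau^2}\Big)\frac{\varepsilon^2}{\tau^4}.\tag{2}$$
The covariances on all $n$ points satisfy
$$\operatorname{Cov}p\preceq\operatorname{Cov}q_{W_\varepsilon}\preceq(1+\varepsilon/\tau^2)\operatorname{Cov}p .$$
If $y$ is drawn from the model independently of $S$ and $\varepsilon$, then $\mathbb E_yKL[q_{W_\varepsilon}\|p]\le d\varepsilon^2/(2\tau^4)$.

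Our main theorem replaces $\varepsilon$ in (2) by $t/k$ and gains a factor $d/m$ in both terms.

**Theorem 5.** Suppose $24(t/\tau^2)\ln m\le k\le m$. Algorithm 1 reads at most $m(|S_0|+4k)$ entries of $A$. For every $y$, its output satisfies
$$\mathbb E\min\{KL[q_V\|p],1\}\le650\,\frac dm\Big(d+\frac{\|y\|^2}{\tau^2}\Big)\Big(\frac t{k\tau^2}\Big)^2.\tag{3}$$

The expectation is over the algorithm only. For $0<\delta\le1$, the probability that the covariance is invalid or the divergence exceeds $\delta$ is at most the right side of (3) divided by $\delta$. When $S_0$ is a $k$-DPP sample, the theorem applies conditionally on $S_0$, and Lemma 1 gives $\mathbb Et\le2\sum_{i>k/2}\lambda_i$.

The next theorem shows that neither term of (3) can be improved in general.

**Theorem 6.** There is an absolute constant $c>0$ with the following property. Let $1\le r\le k\le m/802$ be integers, let $0<t\le k\tau^2$, and let $y$ have equal coordinates. Consider any randomized adaptive algorithm that knows $y$, reads at most $mk$ entries of $A$ and outputs $(a,V)$. Then there is a matrix $A=A_1+A_2$, with $A_1,A_2\succeq0$ and
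$$\operatorname{rank}A_1\le2r,\quad\operatorname{tr}A_1\le2r\tau^2,\quad\operatorname{rank}A_2\le401k,\quad\operatorname{tr}A_2=t,$$
on which, with probability at least $3/32$,
$$KL[q_{a,V}\|p]\ge c\min\Big\{1,\;\frac rm\Big(r+\frac{\|y\|^2}{\tau^2}\Big)\Big(\frac t{k\tau^2}\Big)^2\Big\}.$$

The upper bounds rest on three lemmas. We state them for $\tau=1$, to which the general case reduces on replacing $K$ by $K/\tau^2$ and $y$ by $y/\tau$. Put $M=A+I$, so that $\Sigma=I-M^{-1}$.

**Lemma 3.** Let $X=\Sigma^{1/2}M(M^{-1}-V^s)M\Sigma^{1/2}$. Then
$$2KL[q_{a,V}\|p]=\operatorname{tr}\psi(X)+\|\Sigma^{1/2}(Ma-y)\|^2 .$$
In particular, the joint and in-sample divergences are equal.

**Lemma 4.** Let $\varepsilon=\|R\|$ and $D=W-M^{-1}$. Then
$$0\preceq D\preceq\varepsilon I,\qquad\Sigma\preceq\max\{2,1+2\varepsilon\}\tilde\Sigma,\qquad\operatorname{tr}R\le(1+\varepsilon)d,\qquad\operatorname{tr}\tilde\Sigma\le(2+\varepsilon)d .$$

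**Lemma 5.** Let $R$ be the residual after step 1 of Algorithm 1, and put $\eta=t/k$. For every $x>0$,
$$\mathbb ER^2\preceq\eta R_0,\qquad\mathbb ER^2\preceq\eta^2I,\qquad\Pr(\|R\|>2x)\le(t/x)e^{-x/\eta}.$$

The first two bounds in Lemma 5 are the reason for stopping at a random time. They keep logarithmic factors out of (3).

## 5. Examples

We compare the methods analytically on two classes of matrices. Here an algorithm reads entries of $A$ and outputs a law of the form (1). It must succeed with probability at least $0.95$ on every input in the class.

**Corollary 1.** Let $d_0\ge3$ and $b\ge0$. Consider all inputs with $d\le d_0$ and $\|y\|^2\le b\tau^2$. There is an absolute constant $C$ such that, for $Cmd_0\ln m\le N\le m^2/C$, the best bound on $\min\{KL,1\}$ achievable with $N$ kernel evaluations is
$$\Theta\Big(\min\Big\{1,\frac{m\,d_0^3(d_0+b)}{N^2}\Big\}\Big),$$
with absolute implied constants.

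In this range and for small $\delta$, accuracy $\delta$ for the covariance alone ($b=0$) costs $\Theta(d_0^2\sqrt{m/\delta})$ evaluations. The whole posterior with $b=m$ costs $\Theta(md_0^{3/2}/\sqrt\delta)$. Uncertainty is therefore cheaper to approximate than the mean.

**Corollary 2.** Fix $\beta>1$ and $c_0,c_1>0$. Consider all inputs with $\lambda_i\le c_0\tau^2mi^{-\beta}$ and $\|y\|^2\le c_1\tau^2m$. For large $m$ and $0<\delta<c$, with $c$ from Theorem 6, the number of kernel evaluations necessary and sufficient for $KL\le\delta$ is
$$\Theta\big(m\min\{m,\kappa\}\big),\qquad\kappa=m^{\frac1\beta+\frac1{2\beta^2}}\,\delta^{-\frac1{2\beta}}.$$
The implied constants depend only on $\beta,c_0,c_1$. The upper bound uses $\mathcal O(\kappa)$ inducing points. For fixed $\delta$, a subquadratic number of evaluations suffices exactly when $\beta>(1+\sqrt3)/2$.

The Matérn-$\nu$ kernel on a bounded domain of dimension $d_x$ has eigenvalue decay exponent $\beta=1+2\nu/d_x$. The table shows the exponent of $m$ in the number of inducing points for fixed small $\delta$, when $\lambda_i\asymp mi^{-\beta}$. Exponents are capped at one and logarithms are ignored. The first three rows come from Theorem 1, with Lemmas 1 and 2 for the upper bounds.

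| Guarantee | General $\beta$ | $\beta=3/2$ | $\beta=2$ | $\beta=4$ |
|---|---|---|---|---|
| $\tilde q$, sufficient for any $y$ of squared norm $\mathcal O(m)$ | $2/\beta$ | 1 | 1 | 1/2 |
| $\tilde q$, sufficient for $y$ from the model | $1/(\beta-1)$ | 1 | 1 | 1/3 |
| $\tilde q$, necessary for every $y$ and all inducing variables | $2/(2\beta-1)$ | 1 | 2/3 | 2/7 |
| Algorithm 1, sufficient for any $y$ of squared norm $\mathcal O(m)$ | $(2\beta+1)/(2\beta^2)$ | 8/9 | 5/8 | 9/32 |

Since $(2\beta+1)(2\beta-1)<4\beta^2$, the last exponent is strictly below the variational lower bound for every $\beta>(1+\sqrt3)/2$.

## 6. Conclusion

The quadratic KL bound for Nyström Gaussian process regression holds without a remainder. With exact cross-covariances it also has a well-behaved coefficient and covers test points. Random pivots and a sampled correction improve it to the optimal dependence on the number of kernel evaluations, for both covariance and mean.

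The optimality is in the worst case over kernel matrices accessed by entries, and among laws of the form (1). A particular kernel with known geometric structure may admit faster methods. We have not optimized the constants or tested the methods numerically.

## Appendix A.

Throughout, $\tau=1$. From $\psi(x)=\int_0^x\frac u{1+u}\,du$ we obtain
$$\psi(x)\le\tfrac12x^2\ \ (x\ge0),\qquad\psi(x)\le x^2\ \ (x\ge-\tfrac12),\qquad\psi(x)\ge\tfrac13\min\{x^2,\tfrac14\}\ \ (x\in\mathbb R).\tag{4}$$
We also use the Gaussian formula
$$2KL[N(\mu_1,Q_1)\|N(\mu_0,Q_0)]=\operatorname{tr}\psi(Q_0^{-1/2}Q_1Q_0^{-1/2}-I)+\|Q_0^{-1/2}(\mu_1-\mu_0)\|^2.\tag{5}$$

**Proof of Lemma 3.** Write $K=B^TB$ with $B$ of full row rank. Put $F=B_{\cdot,1:m}$ and $\Lambda=I+FF^T$. Under the injective map $w\mapsto B^Tw$, the laws $p$ and $q_{a,V}$ are the images of
$$N(F\alpha,\Lambda^{-1})\quad\text{and}\quad N(Fa,Q),\qquad Q=I-FV^sF^T .$$
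Since $\Lambda^{-1}=I-FM^{-1}F^T$, we have
$$X':=\Lambda^{1/2}Q\Lambda^{1/2}-I=(\Lambda^{1/2}F)(M^{-1}-V^s)(\Lambda^{1/2}F)^T.\tag{6}$$
Moreover $F^T\Lambda F=AM=(\Sigma^{1/2}M)^2$. Hence $X'$ and $X$ have the same nonzero eigenvalues. Using also $\Lambda F=FM$,
$$\|\Sigma^{1/2}(Ma-y)\|=\|\Lambda^{1/2}F(a-\alpha)\|=\|\Lambda^{-1/2}(\Lambda Fa-Fy)\|.\tag{7}$$
Now apply (5). If $Q$ is not positive definite, both sides of the claim are infinite. ∎

Identities (6) and (7), and the relation between $X'$ and $X$, hold for any factorization $A=F^TF$.

**Proof of Lemma 4.** Since $\tilde A\preceq A$, we have $D\succeq0$. The resolvent identity, used twice, gives
$$D=WRW-WRM^{-1}RW\preceq WRW\preceq\varepsilon I .$$
Put $P=I-W$. Then $0\preceq P\preceq I$, $\Sigma=P+D$ and $\tilde\Sigma=P+R$. Also
$$WRW=(I-P)R(I-P)\preceq2R+2PRP\preceq2R+2\varepsilon P .$$
Thus $\Sigma\preceq2R+(1+2\varepsilon)P$, which proves the second claim. Finally,
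$$R\preceq(1+\varepsilon)\big(I-(R+I)^{-1}\big)\preceq(1+\varepsilon)\Sigma$$
because $R\preceq A$. Together with $P\preceq\Sigma$, this gives both trace bounds. ∎

**Proof of Lemma 5.** Let $R_j$ be the residual after $j$ pivots and let $\bar R_j=\mathbb ER_j$. For $R_j\neq0$, summing over the possible pivots gives the one-step identity of Chen et al. (2025),
$$\mathbb E[R_{j+1}\mid R_j]=R_j-R_j^2/\operatorname{tr}R_j .$$
Since $\operatorname{tr}R_j\le t$,
$$\bar R_j^2\preceq\mathbb ER_j^2\preceq t(\bar R_j-\bar R_{j+1}).\tag{8}$$
Averaging over $j=k,\dots,2k-1$ gives $\mathbb ER^2\preceq\eta\bar R_k\preceq\eta R_0$.

By (8), $\bar R_{j+1}\preceq\bar R_j-\bar R_j^2/t$. For $z\ge0$ we have $z-z^2/t\le tz/(t+z)$, and the right side increases in $z$. Induction gives $\|\bar R_j\|\le t/(j+1)$. Thus $\bar R_k\preceq\eta I$, which proves the second claim.

The last claim uses a convex trace potential, a device also used for spectral norm bounds in arXiv:2612.40473 (see also Epperly (2026)). Let $g(z)=\max\{z-x,0\}$. Pivot $i$ gives
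$$R_{j+1}=R_j^{1/2}(I-vv^T)R_j^{1/2},\qquad v=R_j^{1/2}e_i/\sqrt{(R_j)_{ii}} .$$
Here $\|v\|=1$ and $\mathbb E[vv^T\mid R_j]=R_j/\operatorname{tr}R_j$. The nonzero eigenvalues of $R_{j+1}$ are those of the compression of $R_j$ to $v^\perp$. Jensen's inequality, applied to each eigenvector of this compression, gives
$$\operatorname{tr}g(R_{j+1})\le\operatorname{tr}g(R_j)-v^Tg(R_j)v .$$
Since $zg(z)\ge xg(z)$, it follows that $\mathbb E\operatorname{tr}g(R_{j+1})\le e^{-x/t}\,\mathbb E\operatorname{tr}g(R_j)$. Therefore $\mathbb E\operatorname{tr}g(R_k)\le te^{-x/\eta}$. If $\|R\|>2x$, then $\operatorname{tr}g(R_k)>x$, because $R\preceq R_k$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 3.** Let $\varepsilon=\|R\|$. The in-sample means differ by $Dy$. By Lemma 4, the mean term in (5) is at most $\varepsilon^2\|y\|^2\|\Sigma^{-1}\|$.

The covariances differ by $R-D$. This has norm at most $\varepsilon$, since both matrices lie between $0$ and $\varepsilon I$. Let $x_1,\dots,x_m$ be the eigenvalues of $\Sigma^{-1/2}(R-D)\Sigma^{-1/2}$. Then
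$$\sum_ix_i^2=\operatorname{tr}\big[(\Sigma^{-1}(R-D))^2\big]\le\|\Sigma^{-1}(R-D)\|_F^2\le\varepsilon^2\operatorname{tr}\Sigma^{-2}.$$
If $x_i\ge-1/2$, then $\psi(x_i)\le x_i^2$. Otherwise, Lemma 4 forces $\varepsilon>1/2$ and $1+x_i\ge1/(1+2\varepsilon)$. In that case
$$\psi(x_i)\le-\tfrac12+\ln(1+2\varepsilon)\le\tfrac14+\varepsilon^2\le x_i^2+\varepsilon^2 .$$
The middle inequality holds at $\varepsilon=1/2$, and for larger $\varepsilon$ by comparing derivatives. Since $m\le\operatorname{tr}\Sigma^{-2}$, we get $\sum_i\psi(x_i)\le2\varepsilon^2\operatorname{tr}\Sigma^{-2}$. Now use (5). ∎

**Proof of Theorem 4.** Put $E=\varepsilon I-R$, so that $0\preceq E\preceq\varepsilon I$ and $W_\varepsilon=(M+E)^{-1}$. Define
$$H=M(M^{-1}-W_\varepsilon)M=E-EW_\varepsilon E .$$
The first expression shows $H\succeq0$, and the second shows $H\preceq\varepsilon I$. In Lemma 3 we have $X=\Sigma^{1/2}H\Sigma^{1/2}$ and $MW_\varepsilon y-y=-H\alpha$. Hence, by (4),
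$$2KL[q_{W_\varepsilon}\|p]\le\tfrac12\operatorname{tr}X^2+\|\Sigma^{1/2}H\alpha\|^2.\tag{9}$$
Since $0\preceq X\preceq\varepsilon\Sigma$, we have $\operatorname{tr}X^2\le\varepsilon^2\operatorname{tr}\Sigma^2$. With $\|\alpha\|\le\|y\|$ and $\Sigma\preceq I$, this proves (2). The covariance comparison follows from (6) and $0\preceq X'\preceq\varepsilon I$.

Under the model, $\mathbb E\alpha\alpha^T=I-\Sigma$. The expectation of the right side of (9) is then $\operatorname{tr}(H\Sigma H)-\frac12\operatorname{tr}X^2$, which is at most $\varepsilon^2d$. ∎

**Proof of Theorem 5.** Put $\eta=t/k$. The hypothesis gives $\eta\le1/(24\ln m)<1/16$.

*Step 1: the number of evaluations.* The diagonal and the selected columns take at most $m(|S_0|+2k)$ evaluations. Each sampled entry of $R$ takes one more. Since $L-1\le\log_2m$,
$$\sum_{l\ge2}N_l\le(5mt+1)\log_2m\le0.31\,mk+\log_2m\le mk .$$
With $N_1=mk$, this gives the stated count.

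*Step 2: reduction to a quadratic quantity.* Let $U=[\Sigma^{1/2},\alpha]\in\mathbb R^{m\times(m+1)}$. This matrix is not random, and $\|U\|_F^2\le d+\|y\|^2$. Put
$$\Delta=\|\Sigma^{1/2}(MV-I)MU\|_F^2 .$$
The last column contributes $\|\Sigma^{1/2}(MVy-y)\|^2$. The first $m$ columns form a matrix with symmetric part $-X$, so they contribute at least $\|X\|_F^2$. If $\Delta\le1/4$, then $\|X\|\le1/2$, and Lemma 3 and (4) give $KL\le\Delta/2$. In all cases,
$$\min\{KL,1\}\le4\Delta.\tag{10}$$

From $M=W^{-1}+R$ we get $MV_0=I+RV_0$ and $MV_l=-\hat R_lV_{l-1}+RV_l$. With $Z_l=V_lMU$, summing gives
$$(MV-I)MU=\sum_{l=1}^L(R-\hat R_l)Z_{l-1}+RZ_L.\tag{11}$$
Here $Z_0=U+WRU$ and $Z_l=-W\hat R_lZ_{l-1}$.

*Step 3: the sampled entries.* Condition on the pivots, and write $\mathbb E'$ for the conditional expectation. Suppose that the event $\mathcal E=\{\|R\|\le1/3\}$ holds.

If $\rho_j=0$, then column $j$ of $R$ vanishes, since $0\preceq R\preceq R_0$. Hence $\mathbb E'\hat R_l=R$. Define the squared seminorm
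$$\Phi(Z)=\sum_{j:\rho_j>0}\frac{(R^2)_{jj}}{\rho_j}\|Z_{j,\cdot}\|^2 .$$
For fixed $Z$ and $\Gamma\succeq0$, bounding the variance of one sample by its second moment gives
$$\mathbb E'\|\Gamma^{1/2}(\hat R_l-R)Z\|_F^2\le\frac{\Phi(Z)}{N_l}\max_i\frac{\Gamma_{ii}}{\pi_i}.\tag{12}$$
On $\mathcal E$ we have $R^2\preceq R_0/3$. Lemma 4 gives $\Sigma\preceq2\tilde\Sigma$ and $\operatorname{tr}\tilde\Sigma\le7d/3$. Therefore
$$\Phi(Z)\le\frac t3\|Z\|_F^2,\qquad\frac1{\pi_i}\le2m,\qquad\frac{\Sigma_{ii}}{\pi_i}\le10d.\tag{13}$$

Put $\phi=\Phi(Z_0)/k$ and $z_l=\mathbb E'\|Z_l\|_F^2$. By (13),
$$\phi\le\frac{2\Phi(U)}k+\frac{2\eta}3\|RU\|_F^2.\tag{14}$$
Note that $\|W\|\le1$, that $RZ_0=(I+RW)RU$, and that $\hat R_l$ is conditionally independent of $Z_{l-1}$. Taking $\Gamma=I$ in (12) gives
$$z_1\le\tfrac{16}9\|RU\|_F^2+2\phi,\qquad z_l\le\big(\tfrac19+\tfrac2{15}\big)z_{l-1}\le\tfrac14z_{l-1}\quad(l\ge2).$$

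The summands in (11) are martingale differences, so their cross terms have mean zero. Taking $\Gamma=\Sigma$ in (12) gives
$$\mathbb E'\Big\|\Sigma^{1/2}\sum_{l=1}^L(R-\hat R_l)Z_{l-1}\Big\|_F^2\le\frac{10d}m\phi+\frac{2d}{3m}\sum_{l=2}^Lz_{l-1}\le\frac dm\Big(10\phi+\frac89z_1\Big).$$
For the last term in (11), we use $\|\Sigma\|\le d$ and $4^{L-1}\ge m$ to get
$$\mathbb E'\|\Sigma^{1/2}RZ_L\|_F^2\le\frac d9z_L\le\frac d{9m}z_1 .$$
Thus, on $\mathcal E$,
$$\mathbb E'\Delta\le\frac{2d}m(10\phi+z_1)\le\frac{2d}m\Big(12\phi+\frac{16}9\|RU\|_F^2\Big).\tag{15}$$

*Step 4: the pivots.* The first two bounds in Lemma 5 give
$$\mathbb E\Phi(U)\le\eta t\|U\|_F^2,\qquad\mathbb E\|RU\|_F^2\le\eta^2\|U\|_F^2 .$$
By (14), $\mathbb E[\phi1_{\mathcal E}]\le2.05\,\eta^2\|U\|_F^2$. Then (15) yields
$$\mathbb E[\Delta1_{\mathcal E}]\le53\,\frac dm\,\eta^2\|U\|_F^2.\tag{16}$$

For the complement, take $x=1/6$ in Lemma 5. We have $t\le m\eta$, and $e^{-1/(12\eta)}$ is at most both $m^{-2}$ and $12\eta/e$. Hence
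$$\Pr(\mathcal E^c)\le6te^{-1/(6\eta)}\le27\eta^2/m .$$
If $\mathcal E^c$ can occur, then $\|A\|>1/3$ and so $d>1/4$. Therefore $\Pr(\mathcal E^c)\le432\,d^2\eta^2/m$ in all cases. Combining this with (10) and (16) proves (3), since $4\cdot53+432\le650$. ∎

**The construction for Theorem 6.** Hiding random cluster labels in a kernel matrix follows Fernández et al. (2019). We add random signs, and we couple the clusters to $r$ strong directions.

Put
$$h=\lceil400k/r\rceil,\quad s=rh,\quad m'=m-s,\quad\nu=\frac t{2s},\quad\gamma^2=\frac{\nu s}{m'} .$$
Then $400k\le s\le401k\le m/2$ and $t/(802k)\le\nu\le1/800$.

Take an orthonormal basis $u_1,\dots,u_r,v_1,\dots,v_s$ of $\mathbb R^{r+s}$. Divide $[s]$ into $r$ groups of size $h$, and let $g(j)$ be the group of $j$. Let $F_2$ have columns
$$b_j=h^{-1/2}u_{g(j)}+\sqrt\nu\,v_j\quad(j\le s),\qquad b_i=\sigma_i\gamma\,v_{\ell_i}\quad(s<i\le m).$$
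The labels $\ell_i\in[s]$ and the signs $\sigma_i\in\{\pm1\}$ are independent and uniform. For $j\le s$ we set $\ell_j=j$. The matrix $\Lambda_2=I+F_2F_2^T$ does not depend on the signs.

**Lemma 6.** Suppose an algorithm reads at most $mk$ entries of $F_2^TF_2$ and outputs matrices $Y,Z$ of equal size with $m$ rows. With probability at least $3/32$,
$$\|\Lambda_2^{-1/2}(\Lambda_2F_2Z-F_2Y)\|_F^2\ge\frac{r\nu^2}{144}\min_i\|Y_{i,\cdot}\|^2.\tag{17}$$

**Proof.** By conditioning on its random seed, we may assume that the algorithm is deterministic. Call $i>s$ *exposed* if some off-diagonal query involving $i$ returns a nonzero value. Let $n_j$ be the number of $i>s$ with label $j$. Call $i>s$ *good* if it is not exposed and $\gamma^2n_{\ell_i}\le1$.

*Many points are good.* Fix $i>s$ and all other labels and signs. Simulate the algorithm, answering zero to every off-diagonal query involving $i$. The first $40k$ such queries pair $i$ with at most $40k$ labels, and this list does not depend on $\ell_i$. If $\ell_i$ is not on the list, the true run agrees with the simulation through these queries.

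So $i$ can be exposed in only two ways. Either $\ell_i$ is on the list, which has probability at most $40k/s\le1/10$, or the true run makes more than $40k$ queries involving $i$. The latter holds for at most $2mk/(40k)\le m'/10$ points. In addition,
$$\mathbb E[\gamma^2n_{\ell_i}]=\gamma^2\big(1+(m'-1)/s\big)\le2\nu\le1/400 .$$
The expected number of points $i>s$ that are not good is therefore at most $m'/4$. With probability at least $1/2$, at least $m'/2$ points are good.

*Each good point contributes variance.* Condition on all labels, on the queries and their answers, and on the signs of the points that are not good. No queried entry depends on the sign of a good point. These signs therefore remain independent and uniform, while $Y$, $Z$ and $\Lambda_2$ are fixed. The matrix inside the norm in (17) is $G_0+\sum_{i\text{ good}}\sigma_iG_i$, where $G_0$ is fixed and
$$G_i=\gamma\big(\Lambda_2^{1/2}v_jZ_{i,\cdot}-\Lambda_2^{-1/2}v_jY_{i,\cdot}\big),\qquad j=\ell_i .$$
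Put $\omega=v_j^T\Lambda_2v_j=1+\nu+\gamma^2n_j\le3$. Minimizing over $Z_{i,\cdot}$ gives
$$\|G_i\|_F^2\ge\gamma^2\|Y_{i,\cdot}\|^2\big(v_j^T\Lambda_2^{-1}v_j-1/\omega\big).$$
The compression of $\Lambda_2$ to the span of $u_{g(j)}$ and $v_j$ is
$$\begin{pmatrix}2&\sqrt{\nu/h}\\ \sqrt{\nu/h}&\omega\end{pmatrix}.$$
For a positive definite matrix, the compression of the inverse dominates the inverse of the compression. Thus
$$v_j^T\Lambda_2^{-1}v_j-\frac1\omega\ge\frac1{\omega-\nu/(2h)}-\frac1\omega\ge\frac\nu{18h}.$$
When at least $m'/2$ points are good, it follows that
$$\sum_{i\text{ good}}\|G_i\|_F^2\ge\frac{r\nu^2}{36}\min_i\|Y_{i,\cdot}\|^2 .$$

*From variance to probability.* Let $\xi$ be the left side of (17). Giving $G_0$ an independent uniform sign does not change the conditional law of $\xi$. With indices ranging over $0$ and the good points, the conditional moments are
$$\mathbb E\xi=\sum_i\|G_i\|_F^2,\qquad\operatorname{Var}\xi=4\sum_{i<i'}\langle G_i,G_{i'}\rangle^2\le2(\mathbb E\xi)^2 .$$
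The Paley–Zygmund inequality gives $\xi\ge\mathbb E\xi/4$ with conditional probability at least $3/16$. Multiplying by $1/2$ proves the lemma. ∎

**Proof of Theorem 6.** It suffices to prove the probability bound for a random $A$ of the required form, since some realization then satisfies it. Let $A_2$ be the Gram matrix of the $v$-components of $F_2$. It has rank at most $s$ and trace $2\nu s=t$. The Gram matrix of the $u$-components has rank $r$ and trace $r$.

*Case 1: $\|y\|^2\ge r$.* Take $A=F_2^TF_2$, and apply Lemma 6 with $Z=a$ and $Y=y$. By Lemma 3 and (7), with probability at least $3/32$,
$$KL\ge\frac{r\nu^2\|y\|^2}{288\,m}.$$

*Case 2: $\|y\|^2<r$.* Here we bound the covariance term. Let $F_1\in\mathbb R^{r\times m}$ have columns that cycle through the standard basis, each scaled by $\sqrt{r/(2m)}$. Then $F_1F_1^T\preceq I$ and $\|F_1\|_F^2=r/2$. Put
$$F=\begin{pmatrix}F_1\\F_2\end{pmatrix},\qquad A=F^TF .$$
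The matrix $A_1=A-A_2$ has rank and trace at most $2r$. Since $F_1$ is known, a query to $A$ is equivalent to a query to $F_2^TF_2$.

Use $\Lambda$, $Q$ and $X'$ from (6), partitioned like $F$, so that $\Lambda_{22}=\Lambda_2$. The matrices
$$Y=F_1^TQ_{11}=F_1^T(I-F_1V^sF_1^T),\qquad Z=V^sF_1^T$$
depend only on the output of the algorithm. The lower left block of $\Lambda Q-I$ is $F_2Y-\Lambda_2F_2Z$.

We have $\Lambda\succeq I$, and $z^T\Lambda^{-1}z\ge z_2^T\Lambda_2^{-1}z_2$ for every partitioned vector $z=(z_1,z_2)$. Hence
$$\|X\|_F=\|\Lambda^{-1/2}(\Lambda Q-I)\Lambda^{1/2}\|_F\ge\|\Lambda^{-1/2}(\Lambda Q-I)\|_F\ge\|\Lambda_2^{-1/2}(\Lambda_2F_2Z-F_2Y)\|_F .$$
If $\|X\|_F\le1/2$, then $Q\succeq\frac12\Lambda^{-1}$, and so
$$Q_{11}\succeq\tfrac12(I+F_1F_1^T)^{-1}\succeq\tfrac14I .$$
In that case every row of $Y$ has squared norm at least $r/(32m)$.

By Lemma 3 and (4), $KL\ge\frac16\min\{\frac14,\|X\|_F^2\}$. Lemma 6 therefore gives, with probability at least $3/32$,
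$$KL\ge\frac16\min\Big\{\frac14,\frac{r^2\nu^2}{4608\,m}\Big\}.$$

In both cases the claim follows from $\nu\ge t/(802k)$ and $\max\{r,\|y\|^2\}\ge(r+\|y\|^2)/2$. We may take $c<1$. ∎

**Proof of Corollary 1.** For the upper bound, let $k=\lfloor N/(5m)\rfloor$ and obtain $S_0$ from $k$ random pivots. If $C$ is large, Lemma 2(a) gives $\|R_0\|\le1$ with probability at least $0.99$. On this event, Lemma 4 gives $t\le2d_0$, so the hypothesis of Theorem 5 holds. We run Algorithm 1 if $0<t\le2d_0$, and return $q_W$ otherwise. At most $5mk\le N$ entries are read. Markov's inequality at level $0.04$, applied to (3), gives the bound.

For the lower bound, use Theorem 6 with $r=t=\lfloor d_0/3\rfloor$, $k=\lceil N/m\rceil$ and $\|y\|^2=b$. Its matrices satisfy $d\le\operatorname{tr}A\le3r\le d_0$, and $3/32>0.05$. ∎

**Proof of Corollary 2.** In this class, $d\le\sum_i\min\{1,\lambda_i\}=\mathcal O(m^{1/\beta})$.

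*Upper bound.* Let $k=\lceil C\kappa\rceil$ for a large constant $C$. If $k>m/5$, read all of $A$. Otherwise obtain $S_0$ from $k$ random pivots. By Lemma 2(b), $t=\mathcal O(mk^{1-\beta})$ with probability at least $0.99$. We return $q_W$ if this fails or if $t=0$.

In the remaining case, $t/k=\mathcal O(m^{-1/(2\beta)})$, so Theorem 5 applies for large $m$. The right side of (3) is
$$\mathcal O(m^{2+1/\beta}k^{-2\beta})=\mathcal O\big(\delta(\kappa/k)^{2\beta}\big).$$
This is at most $0.04\,\delta$ when $C$ is large. Markov's inequality gives the claim.

*Lower bound.* For a small constant $c_2>0$, apply Theorem 6 with
$$r=\big\lfloor\tfrac14(c_0m)^{1/\beta}\big\rfloor,\quad k=\lfloor c_2\min\{m,\kappa\}\rfloor,\quad t=\tfrac12c_0m(403k)^{1-\beta},\quad\|y\|^2=c_1m .$$
Since $k/m^{1/\beta}\to\infty$, we have $t\le r\le k\le m/802$ for large $m$.

The matrices of Theorem 6 belong to the class, as the following three ranges show.

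- For $i\le4r$, we have $\lambda_i\le\operatorname{tr}A/i\le3r/i\le c_0mi^{-\beta}$.
- For $4r<i\le403k$, Weyl's inequality gives $\lambda_i\le t/(i-2r)\le2t/i\le c_0mi^{-\beta}$.
- For $i>403k$, we have $\lambda_i=0$.

The second argument of the minimum in Theorem 6 is at least $c_1r(t/k)^2$. This is at least a constant multiple of $\delta(\kappa/k)^{2\beta}$, with a constant independent of $c_2$. For small $c_2$, the divergence therefore exceeds $\delta$ with probability at least $3/32$.

Finally, $1/\beta+1/(2\beta^2)<1$ is equivalent to $\beta>(1+\sqrt3)/2$. ∎

## References

Dimitris Achlioptas and Frank McSherry. Fast computation of low-rank matrix approximations. *Journal of the ACM*, 54(2), 2007.

Mohamed-Ali Belabbas and Patrick J Wolfe. Spectral methods in machine learning and new strategies for very large datasets. *Proceedings of the National Academy of Sciences*, 106(2):369–374, 2009.

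David R Burt, Carl E Rasmussen, and Mark van der Wilk. Rates of convergence for sparse variational Gaussian process regression. In *International Conference on Machine Learning*, 2019.

David R Burt, Carl E Rasmussen, and Mark van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *Journal of Machine Learning Research*, 21, 2020.

Yifan Chen, Ethan N Epperly, Joel A Tropp, and Robert J Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics*, 78, 2025.

Lehel Csató and Manfred Opper. Sparse on-line Gaussian processes. *Neural Computation*, 14(3):641–668, 2002.

Ryan Divan and Marc Aurèle Gilles. Convergence rates of randomly pivoted methods for low-rank approximation. *arXiv:2609.06287*, 2026.

Ethan N W Epperly. A new analysis of the randomly pivoted Cholesky algorithm. *arXiv:2608.20633*, 2026.

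Manuel Fernández, David P Woodruff, and Taisuke Yasuda. Tight kernel query complexity of kernel ridge regression and kernel k-means clustering. *arXiv:1905.06394*, 2019.

George E Forsythe and Richard A Leibler. Matrix inversion by a Monte Carlo method. *Mathematical Tables and Other Aids to Computation*, 4:127–129, 1950.

Venkatesan Guruswami and Ali Kemal Sinop. Optimal column-based low-rank matrix reconstruction. In *ACM-SIAM Symposium on Discrete Algorithms*, 2012.

Kei Ishikawa. Determinantal point process for Nyström approximation of Gaussian process regression. Manuscript.

Omar Kassi, Bernhard Stankewitz, and Botond Szabo. Posterior contraction rates for banded approximations of Gaussian processes. *arXiv:2611.16482*, 2026.

Kernel interpolation with continuous randomly pivoted Cholesky. *arXiv:2612.40473*.

Cameron Musco and Christopher Musco. Recursive sampling for the Nyström method. In *Advances in Neural Information Processing Systems*, 2017.

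Michalis Titsias. Variational learning of inducing variables in sparse Gaussian processes. In *Artificial Intelligence and Statistics*, pages 567–574, 2009.

Jonathan Wenger, Geoff Pleiss, Marvin Pförtner, Philipp Hennig, and John P Cunningham. Posterior and computational uncertainty in Gaussian processes. In *Advances in Neural Information Processing Systems*, 2022.

Christopher K I Williams and Matthias Seeger. Using the Nyström method to speed up kernel machines. In *Advances in Neural Information Processing Systems*, pages 682–688, 2001.

Huaiqi Xun. Spectral and directional approximation in sparse variational Gaussian processes. *arXiv:2612.24419*, 2026.
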